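# How Many Bits Does a $k$-Means Summary of Sparse Data Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the memory needed to approximate, within a factor $1\pm\varepsilon$, the $k$-means cost of every set of $k\ge2$ centers. The input consists of $n$ points in $\mathbb R^d$, each with at most $s$ non-zero coordinates, which are integers bounded by $n$. Barger and Feldman showed that $s\cdot k^{O(1/\varepsilon^2)}$ words suffice. For small $\varepsilon$, $s\ge16\log(k/\varepsilon)$ and $n\ge\operatorname{poly}(sk/\varepsilon)$, we prove that the optimal number of bits is

$$\frac{k}{\varepsilon^2}\Big(s+\min\Big\{\sqrt{sk},\ \frac1{\varepsilon^2},\ d\Big\}\Big),$$

up to a factor $\log d\cdot\operatorname{polylog}n$. The formula also holds for every $s\ge6$ when $sk\ge\varepsilon^{-4}$ and $d\ge s+k+\varepsilon^{-2}$.

The lower bound applies to every data structure. Its term $\sqrt s\,k^{3/2}/\varepsilon^2$ can be polynomially larger than both the optimal number of coreset points and the optimal memory for points in $\mathbb R^s$. The upper bound holds for every $s$. It can be polynomially smaller than the bound obtained by storing an optimal coreset.

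## 1 Background

**Clustering sparse data.** The $k$-means cost of a set of centers is the sum of the squared distances from the input points to their nearest centers. For documents or rows of an adjacency matrix, the dimension $d$ may exceed the number of points, while each point has only $s\ll d$ non-zero coordinates. Memory should then be governed by $s$ rather than by $d$.

**Coresets.** A coreset is a small weighted set on which all sets of $k$ centers have nearly their true cost. Barger and Feldman [1] constructed one with $k^{O(1/\varepsilon^2)}$ points, each having $O(s/\varepsilon^2)$ non-zero coordinates. They derived deterministic streaming and distributed algorithms whose memory and communication, counted in words, do not depend on $d$.

**Summaries.** In these applications the resource is memory, and the stored object need not be a point set. We ask how far the memory bound of [1] can be reduced by any method. The optimal number of coreset points is now known, and one might expect the answer to be $s$ times that number. One might instead expect $s$-sparse points to cost as much as points in $\mathbb R^s$. Both guesses can be wrong by polynomial factors.

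## 2 Related Work

In Sections 2 and 3, a tilde hides polylogarithmic factors.

**Number of points.** The construction of [1] refines that of Feldman, Schmidt and Sohler [8]. Deterministic coresets of size polynomial in $k/\varepsilon$ appear in [7]. The optimal coreset size in unrestricted dimension is

$$\widetilde\Theta\big(k\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\}\big).$$

The upper bounds are in [4, 5, 12]. Huang, Li and Wu [12] proved the lower bound for $\varepsilon\gtrsim k^{-1/4}$. The remaining range was settled by Hu, Huang, Li and Xu [11] for subsets of the input, and by Prabhu, Schwiegelshohn and Shyam [16] for arbitrary weighted sets. These lower bounds count points, and do not grow with the number of non-zero coordinates per point.

**Number of bits.** Zhu, Tian, Huang and Huang [19] studied arbitrary data structures for dense inputs. Taking their dimension to be $s$ gives a lower bound of $\Omega(ks\min\{\varepsilon^{-2},s/\log s\})$ bits. Storing a coreset gives the upper bound $\widetilde O(sk\varepsilon^{-2}\min\{\sqrt k,\varepsilon^{-2}\})$, whose logarithmic factors can be reduced by quantization [18, 19]. These are the best earlier bounds that we know for our problem. The authors of [19] ask whether storing a coreset remains optimal for large $k$.

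**Borrowed techniques.** Our hard inputs use the far-apart copies of [12]. From [11] we take the arrangement into clusters and labels, the centers that carry one switch per cluster, and the subtraction of two queries. Encoding information through the Fourier spectrum of a function of $\langle u,y\rangle$ on a small Boolean cube is due to Li, Wang and Woodruff [13]. We make each point carry many independently readable blocks, rebalance the construction accordingly, and count bits by a volume argument.

Our upper bound uses rings [2], groups [6], and chaining by distance scale [4, 5, 12]. We combine these with coordinate sampling for inner products, as in [3], and with the telescoping sums of multilevel Monte Carlo [9].

## 3 Our contribution

Define

$$W=\frac{k}{\varepsilon^2}\Big(s+\min\big\{\sqrt{sk},\ \varepsilon^{-2},\ d\big\}\Big).$$

We prove the following.

1. Every summary needs $\widetilde\Omega(W)$ bits, provided that $\varepsilon$ is small, $s\ge16\log(k/\varepsilon)$ and $n\ge\operatorname{poly}(sk/\varepsilon)$. If $sk\ge\varepsilon^{-4}$ and $d$ is large, then $s\ge6$ suffices and no logarithm is lost.
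2. A summary of $\widetilde O(W)$ bits exists for all values of the parameters.
3. The same bounds, under the same conditions, govern the memory retained between insertions in a stream. They also govern each machine's message in a deterministic one-round protocol.

For $d\ge\varepsilon^{-2}$ there are three regimes.

| Range | Order of $W$ |
|---|---|
| $s\le k$ and $sk\le\varepsilon^{-4}$ | $\sqrt s\,k^{3/2}/\varepsilon^2$ |
| $s\le\varepsilon^{-2}$ and $sk\ge\varepsilon^{-4}$ | $k/\varepsilon^4$ |
| $s\ge\min\{k,\varepsilon^{-2}\}$ | $sk/\varepsilon^2$ |

For example, take $s=\sqrt k$ and $\varepsilon=k^{-3/8}$. The earlier bounds on the number of bits are $\widetilde\Omega(k^2)$ and $\widetilde O(k^{11/4})$, and optimal coresets have $\widetilde\Theta(k^{9/4})$ points. The true number of bits is $\widetilde\Theta(k^{5/2})$.

**Scope.** The results concern size, not running time. The lower bounds concern summaries that answer every query, as the coresets of [1] do. They do not apply to algorithms that only output one good clustering. We leave open the optimal size for $s<16\log(k/\varepsilon)$ outside the range of Theorem 1(ii).

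## 4 Notation and Main Result

Fix integers $k\ge2$, $1\le s\le d$ and $n\ge1$, and let $\varepsilon\in(0,1/2]$. Logarithms are binary. We write $z_+=\max\{z,0\}$, and $\operatorname{clip}_c(z)$ for the point of $[-c,c]$ nearest to $z$.

**Inputs and queries.** An *input* is a multiset $P$ of at most $n$ points of $\{-n,\dots,n\}^d$, each with at most $s$ non-zero coordinates. A *query* is a non-empty set $Q\subset\mathbb R^d$ of at most $k$ centers. Requiring exactly $k$ centers changes nothing, since remote centers can be added. Let

$$\operatorname{cost}(P,Q)=\sum_{p\in P}\operatorname{dist}^2(p,Q).$$

**Summaries.** A *summary of $B$ bits* consists of an encoder and a decoder. The encoder maps each input $P$ to a string of $B$ bits. From this string and any query $Q$, the decoder returns a number in $(1\pm\varepsilon)\operatorname{cost}(P,Q)$.

In a *randomized* summary the two may share random bits. For each input, all answers must be simultaneously correct with probability at least $1/2$.

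**Theorem 1 (Lower bound).** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $n\ge(sk/\varepsilon)^C$, and every deterministic or randomized summary of $B$ bits.*

*(i) If $s\ge16\log(k/\varepsilon)$, then $B=\Omega\big(W/\log^{20}(k/\varepsilon)\big)$.*

*(ii) If $s\ge6$, $sk\ge\varepsilon^{-4}$ and $d\ge s+k+\varepsilon^{-2}$, then $B=\Omega(W)=\Omega(sk/\varepsilon^2+k/\varepsilon^4)$.*

**Theorem 2 (Upper bound).** *For all values of the parameters, there is a deterministic summary of $W\cdot\log(2d)\cdot\log^{O(1)}(nsk/\varepsilon)$ bits.*

**Corollary 1.** *The upper bound of Theorem 2, and the lower bounds of Theorem 1 under their hypotheses, also hold for the following quantities.*

*(a) The memory retained between insertions by a deterministic one-pass algorithm that can answer every query. Time and scratch space within an insertion are not counted.*

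*(b) The worst-case total communication, divided by $M$, when each of $M$ machines holds an input and sends one deterministic message to a server, which must answer every query on the union.*

## 5 Constructions

### 5.1 The hard inputs

Let $I=\max\{1,\lfloor k/4\rfloor\}$. The construction depends on positive integers $G$ and $b$, an odd integer $\ell\ge3$, and distinct *labels* $f_1,\dots,f_I\in\{0,1\}^{d_0}$, each with exactly $t\ge1$ ones. Put

$$J=Gb,\qquad H=\lceil\sqrt J\,\rceil,\qquad Z=2t\ell H,$$

$$\eta=\frac{2^{-\ell/2}}{22\ell^2},\qquad m_0=\lceil4\ell/\eta\rceil,\qquad m=2^\ell m_0.$$

**Points.** There is a *cell* for every copy $g\in[G]$, cluster $j\in[J]$ and label $i\in[I]$. It contains $m$ points of the form

$$p=(gZ,\ He_j,\ f_i,\ y^1,\dots,y^b,\ 0)\ \in\ \mathbb R\times\mathbb R^J\times\mathbb R^{d_0}\times(\mathbb R^\ell)^b\times\mathbb R.$$

Each *block* $y^\beta$ is either zero or an element of $\{\pm1\}^\ell$.

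The information lies in the frequencies of the block values. Let

$$N=GJIb\,2^\ell=IJ^22^\ell,$$

and index the coordinates of $w\in[0,1]^N$ as $w_{g,j,i,\beta}(y)$, where $y\in\{\pm1\}^\ell$. Let $\widetilde w=\lfloor m_0w\rfloor/m_0$. In the multiset $P_w$, exactly $m_0\widetilde w_{g,j,i,\beta}(y)$ points of cell $(g,j,i)$ have $y^\beta=y$. The remaining points of the cell have $y^\beta=0$. Each block is filled separately, in any order.

**Queries.** Fix a copy $g$, a block $\beta$, a vector $u\in\{\pm1\}^\ell$ and a set $T\subseteq[J]\times[I]$. Let $u^{(\beta)}\in(\mathbb R^\ell)^b$ equal $u$ in block $\beta$ and zero elsewhere. Define $\theta^i\in\mathbb R^J$ by $\theta^i_j=-1$ if $(j,i)\in T$, and $\theta^i_j=-\ell$ otherwise.

For each label $i$, the query $Q_T$ contains the two centers

$$q_i=(gZ,\ \theta^i,\ \ell Hf_i,\ Hu^{(\beta)},\ *),\qquad q_i'=(gZ,\ 0,\ \ell Hf_i,\ 0,\ *).$$

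The last coordinates are chosen so that each center, with its first coordinate deleted, has squared norm $U=3t\ell^2H^2$. This is possible because each of the three middle components has squared norm at most $t\ell^2H^2$.

The query also contains $(g'Z,He_j,0,0,0)$ for all $g'\ne g$ and $j\in[J]$. It has $2I+(G-1)J$ centers in total.

### 5.2 The summary

Let $L=\log(nsk/\varepsilon)$. A *word* has $O(L+\log d)$ bits. It suffices to achieve error $O(\varepsilon)$ when $1/\varepsilon$ is a power of two.

**Reduction to one group.** Choose a set $A_0\subseteq P$ of at most $k$ points whose cost is at most twice the optimum. Such a set exists because a random point of a cluster has, in expectation, twice the cost of its mean. Write $p=a(p)+x_p$, where $a(p)$ is a nearest point of $A_0$. Then $x_p$ has at most $2s$ non-zero coordinates.

For a query $Q$, define $D_a=\operatorname{dist}(a,Q)$ and

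$$F(a,x)=\min_{q\in Q}\big(\|q-a\|^2-2\langle x,q-a\rangle\big)-D_a^2.$$

Then

$$\operatorname{dist}^2(p,Q)=\|x_p\|^2+D_{a(p)}^2+F(a(p),x_p), \tag{1}$$

$$\sum_{p\in P}\big(\|x_p\|^2+D_{a(p)}^2\big)\le3\operatorname{cost}(P,A_0)+2\operatorname{cost}(P,Q)\le8\operatorname{cost}(P,Q). \tag{2}$$

We store $A_0$, the cluster sizes and $\sum_p\|x_p\|^2$ in $O(ks)$ words. Only the last term of (1) remains, and it vanishes when $x_p=0$.

A *ring* consists of the points with the same $a(p)$ and with $\|x_p\|\in(\rho/2,\rho]$, where $\rho$ is a power of two. A *group* consists of the rings with the same $\rho$ and with sizes in $(\nu/2,\nu]$, where $\nu$ is a power of two. There are $O(L^2)$ groups. We store the sizes of all rings.

Fix a group, divide all lengths by $\rho$, and divide all ring sizes by $\nu$. We obtain a set $A$ of $K\le k$ points. Each $a\in A$ has a weight $\omega_a\le1$ and a multiset $X_a$ of non-zero, $2s$-sparse vectors of norm at most $1$. By (2), it suffices to estimate

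$$\sum_{a\in A}\omega_a\,\mathbb E_{x\in X_a}F(a,x)\quad\text{with error}\quad O(\varepsilon)\sum_{a\in A}(1+D_a^2). \tag{3}$$

**Records.** Let $\bar s$ be the power of two in $[s,2s)$. The *levels* are $r=1,2,4,\dots,\bar s$. For $x\in X_a$ and a level $r$, define a random vector $y$ as follows.

If $r=\bar s$, let $y=x$. Otherwise draw independent indices $i_1,\dots,i_r$, taking the value $i$ with probability $x_i^2/\|x\|^2$, and form

$$y^\circ=\frac1r\sum_{j=1}^r\frac{\|x\|^2}{x_{i_j}}\,e_{i_j}.$$

Let $y=y^\circ$ if $\|y^\circ\|^2\le32s/r$, and $y=0$ otherwise. At every level, $\|y\|^2\le32s/r$, and $y$ is described exactly by $O(r)$ words.

Fix an odd $\tau=O(L)$ with $ke^{-\tau/8}\le\varepsilon/L$. An *$r$-record* of $x$ is a list $\mathbf y$ of $\tau$ independent copies of $y$. A $\frac12$-record is a list of zero vectors. Below, $c$ is a sufficiently large absolute constant.

> **Algorithm 1: Encode-Group**
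>
> For each level $r$, set $m_r=\lceil L^cW/(Kr)\rceil$. For each $a\in A$, repeat the following $m_r$ times independently.
>
> 1. Draw $x$ uniformly from $X_a$.
> 2. Draw an $r$-record $\mathbf y$ and an $(r/2)$-record $\mathbf y'$ of this same $x$.
> 3. Store the *sample* $z=(\mathbf y,\mathbf y')$.

**Answering a query.** For $R\ge\max\{1,D_a\}$, define

$$\widehat F_R(a,\mathbf y)=\min_{q\in Q}\Big(\|q-a\|^2-2\operatorname{clip}_{5R}\big(\operatorname{median}_{y\in\mathbf y}\langle y,q-a\rangle\big)\Big)-D_a^2, \tag{4}$$

$$\delta_{R,r}(a,z)=\operatorname{clip}_{75R/\sqrt r}\Big(\widehat F_R(a,\mathbf y)-\widehat F_R(a,\mathbf y')\Big).$$

The *scale* of $a$ is the least power of two $R\ge\max\{1,D_a\}$. It satisfies $R^2\le4(1+D_a^2)$. If $R>1/\varepsilon$, we estimate $\mathbb E_xF(a,x)$ by zero. Otherwise let

$$r^*(R)=\min\{\bar s,(\varepsilon R)^{-2}\}.$$

For each level $r\le r^*(R)$ we average $\delta_{R,r}(a,z)$ over the stored level-$r$ samples of $a$. Our estimate of $\mathbb E_xF(a,x)$ is the sum of these averages.

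## 6 Proof of Correctness

### 6.1 The lower bound

Call two inputs *separated* if some query satisfies

$$|\operatorname{cost}(P,Q)-\operatorname{cost}(P',Q)|>2\varepsilon\max\{\operatorname{cost}(P,Q),\operatorname{cost}(P',Q)\}.$$

No string decodes correctly for both. Hence $2^N$ pairwise separated inputs force $B\ge N$ for deterministic summaries. For randomized summaries they force $B\ge N-1$, since some value of the random bits succeeds on half of them.

The first lemma concerns the linear map through which queries see the frequencies of one block. For $u,y\in\{\pm1\}^\ell$, let

$$\Psi(u,y)=2^{-\ell}\big(\langle u,y\rangle-1\big)_+.$$

**Lemma 1.** *For odd $\ell\ge3$, every eigenvalue of $\Psi$ has absolute value at least $\lambda=2^{-\ell/2}/(2\ell^2)$.*

*Proof.* For $z\in\{\pm1\}^\ell$ let $\Sigma=z_1+\dots+z_\ell$. The matrix $\Psi$ is convolution with $\phi=(\Sigma-1)_+$, so its eigenvalues are the Fourier coefficients $\widehat\phi(S)$. Since $\Sigma$ is an odd integer,

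$$2\phi=\Sigma-1+|\Sigma|-\operatorname{sgn}\Sigma.$$

Write $\ell=2h+1$. By [14, Theorem 5.19], the coefficients of $\operatorname{sgn}\Sigma$ vanish on sets of even size. On a set of size $2i+1$ the coefficient is $(-1)^ic_i$, where

$$c_i=4^{-h}\binom{2h}{h}\binom hi\Big/\binom{2h}{2i}.$$

We have $\binom{2h}h\ge4^h/\ell$. Vandermonde's identity and log-concavity give

$$\binom{2h}{2i}=\sum_j\binom h{i+j}\binom h{i-j}\le\ell\binom hi^2\le\ell\,2^h\binom hi.$$

Thus $c_i\ge2^{-h}/\ell^2\ge2\lambda$.

The function $|\Sigma|$ is even, so its coefficients vanish on sets of odd size. For each $j$ we have $\mathbb E_{z_j}[z_j|\Sigma|]=\mathbb E_{z_j}[\operatorname{sgn}\Sigma]$, since both sides equal $\operatorname{sgn}\sum_{j'\ne j}z_{j'}$, with $\operatorname{sgn}0=0$. So the coefficient of $|\Sigma|$ on $S\ni j$ equals that of $\operatorname{sgn}\Sigma$ on $S\setminus\{j\}$.

It follows that for $|S|\ge2$, the number $2|\widehat\phi(S)|$ is one of the $c_i$. Finally, $2\widehat\phi(\emptyset)=\mathbb E|\Sigma|-1\ge\frac12$ and $2\widehat\phi(\{j\})=1-c_0\ge\frac12$. ∎

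The second lemma shows that one query reads one block in any chosen set of cells of a copy.

**Lemma 2.** *For all $w,g,\beta,u$ and $T$,*

$$\operatorname{cost}(P_w,Q_\emptyset)-\operatorname{cost}(P_w,Q_T)=2Hm\sum_{(j,i)\in T}(\Psi\widetilde w_{g,j,i,\beta})(u).$$

*Moreover, $\operatorname{cost}(P_w,Q_T)\le V:=5t\ell^2H^2JIm$.*

*Proof.* A bar denotes deletion of the first coordinate. Let $p$ lie in cell $(g,j,i)$. Its squared distance to a center $q$ of copy $g$ is $\|\bar p\|^2+U-2\langle\bar p,\bar q\rangle$, and

$$\langle\bar p,\bar q'_{i'}\rangle=\ell H\langle f_i,f_{i'}\rangle,\qquad\langle\bar p,\bar q_{i'}\rangle=\ell H\langle f_i,f_{i'}\rangle+H\big(\theta^{i'}_j+\langle u,y^\beta\rangle\big).$$

For $i'\ne i$ we have $\langle f_i,f_{i'}\rangle\le t-1$, so both expressions are at most $\ell Ht=\langle\bar p,\bar q_i'\rangle$. The least squared distance from $p$ to a center of copy $g$ is therefore

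$$\|\bar p\|^2+U-2\ell Ht-2H\big(\theta^i_j+\langle u,y^\beta\rangle\big)_+. \tag{5}$$

Since $\|\bar p\|^2\le H^2+t+b\ell\le t\ell^2H^2$, this is at most $4t\ell^2H^2\le Z^2$. A point of any other copy has a center of its own copy at squared distance at most $t+b\ell\le Z^2$. Different copies are at distance at least $Z$, so every point has a nearest center in its own copy.

Only the last term of (5) depends on $T$. It vanishes if $(j,i)\notin T$ or $y^\beta=0$. Otherwise it equals $-2H(\langle u,y^\beta\rangle-1)_+$. Summing over the points proves the identity.

Copy $g$ costs at most $4t\ell^2H^2JIm$. The other copies together cost at most

$$G(t+b\ell)\cdot JIm\le J(t+\ell)\cdot JIm\le t\ell^2H^2JIm.\qquad∎$$

**Lemma 3.** *Suppose that*

$$2I+(G-1)J\le k\qquad\text{and}\qquad2000\,\varepsilon\,t\ell^4\sqrt{2^\ell J}\le1. \tag{6}$$

*Then $2^N$ of the multisets $P_w$ are pairwise separated, where $N=IJ^22^\ell$. They have dimension $2+J+d_0+b\ell$ and sparsity at most $2+t+b\ell$. Their sizes and their integer coordinates are bounded by $(k/\varepsilon)^{O(1)}$.*

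*Proof.* The last two sentences follow from the construction and (6). The first inequality of (6) makes every $Q_T$ a valid query.

Let $\Psi$ act on $\mathbb R^N$ separately for each $(g,j,i,\beta)$. By Lemma 1, the image of $[0,1]^N$ has volume at least $\lambda^N$. An $\ell_1$-ball of radius $\eta N$ has volume

$$\frac{(2\eta N)^N}{N!}\le(2e\eta)^N\le(\lambda/2)^N.$$

A maximal packing of the image therefore gives $2^N$ vectors $w$ whose images have pairwise $\ell_1$-distance at least $\eta N$.

Take two of them, $w$ and $w'$. The entries of $\Psi$ are non-negative and its row sums are at most $\ell$. So rounding changes each coordinate of an image by at most $\ell/m_0\le\eta/4$, and $\|\Psi(\widetilde w-\widetilde w')\|_1\ge\eta N/2$. By averaging, there are $g,\beta,u$ with

$$\sum_{j,i}\big|\big(\Psi(\widetilde w_{g,j,i,\beta}-\widetilde w'_{g,j,i,\beta})\big)(u)\big|\ge\eta JI/2.$$

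Let $T$ index either the positive or the negative terms, whichever contribute more. By Lemma 2, the quantity $\operatorname{cost}(\cdot,Q_\emptyset)-\operatorname{cost}(\cdot,Q_T)$ differs between $P_w$ and $P_{w'}$ by at least $Hm\eta JI/2$.

If neither query separated the two inputs, this difference would be at most $4\varepsilon V$. That would give

$$\eta\le40\varepsilon t\ell^2H\le80\varepsilon t\ell^2\sqrt J,$$

which contradicts (6). ∎

For large $s$ we need a second bound. Up to a logarithmic factor it is due to Zhu et al. [19]. We include a short proof.

**Lemma 4.** *Let $s\ge5$, and let $\varepsilon$ and $n$ be as in Theorem 1. Then $B=\Omega(ks\min\{s,\varepsilon^{-2}\})$.*

*Proof.* Let $k'=\lfloor k/2\rfloor$, $\sigma=\lfloor(s-1)/2\rfloor$ and $h=\min\{\sigma,\lfloor c'/\varepsilon^2\rfloor\}$, where $c'>0$ is a small constant. For small $\varepsilon_0$ we have $\sigma\ge h\ge2$.

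For an absolute constant $C_0$, at least half of the $h\times\sigma$ sign matrices have operator norm at most $C_0\sqrt\sigma$ [17, Theorem 4.4.5]. Put $N'=k'h\sigma$. There are at least $2^{N'-k'}\ge2^{3N'/4}$ tuples $Y=(Y_1,\dots,Y_{k'})$ of such matrices. A Hamming ball of radius $N'/10$ has at most $2^{N'/2}$ elements. Hence some $2^{N'/4}$ tuples differ pairwise in at least $N'/10$ entries.

Put $H'=\lceil\sqrt\sigma\,\rceil$ and $Z'=\lceil\sqrt{(C_0^2+6)\sigma}\,\rceil$. The input $P_Y$ consists of the points

$$(iZ',\ H'e_j,\ \text{row }j\text{ of }Y_i),\qquad i\in[k'],\ j\in[h].$$

Its dimension is $1+h+\sigma\le s$.

Take two of the tuples, $Y$ and $Y'$. Let $E_i=Y_i'-Y_i$, and let $\pi_i$ be the fraction of non-zero entries of $E_i$. Then $\sum_i\pi_i\ge k'/10$. By averaging, some sign vector $\xi$ satisfies $\|E_i^{\mathsf T}\xi\|\ge\|E_i\|_F$. So there is a vector $u_i$ of norm $\sqrt\sigma$ with

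$$\|E_iu_i\|_1\ge\sqrt\sigma\,\|E_i\|_F\ge2\pi_i\sigma\sqrt h.$$

Let $v_i=(-Y_iu_i/H',\,u_i)$, and query the centers $(iZ',\pm v_i)$ for $i\in[k']$.

With its first coordinate deleted, point $(i,j)$ of $P_Y$ is orthogonal to $v_i$. It therefore costs

$$H'^2+\sigma+\|v_i\|^2\le(C_0^2+6)\sigma\le Z'^2.$$

The corresponding point of $P_{Y'}$ costs $2|(E_iu_i)_j|$ less. The two total costs are thus at most $(C_0^2+6)\sigma k'h$ and differ by at least $0.4\,\sigma k'\sqrt h$. For small $c'$, the inputs are separated. ∎

**Proof of Theorem 1.** (i) Let $\Lambda=\log(k/\varepsilon)$ and

$$\kappa=\big(2000\,\varepsilon\Lambda(2\Lambda)^4\big)^{-2}=\Theta(\varepsilon^{-2}\Lambda^{-10}).$$

Suppose first that $s\ge\kappa/8$. Lemma 4 gives $B=\Omega(ks\kappa)$. This suffices, because $W\le k\varepsilon^{-2}(s+\varepsilon^{-2})=O(ks\kappa\Lambda^{20})$.

Now let $s<\kappa/8$. Take $t=\lceil\log k\rceil\le\Lambda$ and $d_0=2t$. Let $f_i$ be the $t$-bit expansion of $i-1$ followed by its complement. Set

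$$b=\Big\lfloor\frac s{8\Lambda}\Big\rfloor,\qquad X=\min\Big\{\sqrt{bk/2},\ \frac\kappa8,\ \frac d2\Big\},\qquad G=\max\{1,\lfloor X/b\rfloor\}.$$

Then $J=Gb$ satisfies

$$\tfrac12\max\{b,X\}\le J\le\max\{b,X\}\le\min\{\kappa/8,d/2\}.$$

Let $\ell$ be the largest odd integer with $2^\ell J\le\kappa$. Then $3\le\ell\le2\Lambda$ and $2^\ell J>\kappa/4$. The second inequality of (6) follows from the definition of $\kappa$.

The first inequality of (6) is clear if $G=1$. If $G\ge2$, then $GJ=J^2/b\le k/2$. In this case $k\ge8$, so also $2I\le k/2$.

We have $2+2t\le4\Lambda\le s/4$ and $b\ell\le s/4$. So the sparsity is at most $s$, and the dimension is at most $d/2+s/2\le d$. Lemma 3 applies, with

$$N=IJ^22^\ell\ge IJ\kappa/4.$$

Finally, $I=\Omega(k)$ and $J=\Omega\big((s+\min\{\sqrt{sk},\varepsilon^{-2},d\})/\Lambda^{10}\big)$. Hence $N=\Omega(W/\Lambda^{20})$.

(ii) Take $\ell=3$, $t=1$, $d_0=I$ and $f_i=e_i$. Let $\kappa=(2000\cdot81\,\varepsilon)^{-2}$. If $s\ge\kappa/8$, then $W=O(ks/\varepsilon^2)$ and Lemma 4 suffices.

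Otherwise $W=O(k/\varepsilon^4)$. Put $b=\lfloor s/6\rfloor$ and $X=\min\{\sqrt{bk/2},\kappa/8\}$, and define $G$ as above. Condition (6) holds as before. The sparsity is at most $3+3b\le s$, and the dimension is $2+J+I+3b\le s+k+\varepsilon^{-2}$. Since $sk\ge\varepsilon^{-4}$, we have $J\ge X/2=\Omega(\varepsilon^{-2})$. Lemma 3 gives $N=8IJ^2=\Omega(k/\varepsilon^4)$. ∎

### 6.2 The upper bound

We analyze one group. Two observations will be used for $R\ge\max\{1,D_a\}$.

First, a center nearest to $a+x$ is within $D_a+2\le3R$ of $a$. Hence $|F(a,x)|\le6R$.

Second, consider the minimum in (4). A center nearest to $a$ has value at most $R^2+10R\le11R^2$. A center at distance at least $5R$ from $a$ has value at least $15R^2$, even if its squared distance is replaced by $25R^2$. Therefore:

> (∗) The minimum in (4) does not change if we discard centers farther than $5R$ from $a$, or if we replace $\|q-a\|^2$ by $\min\{\|q-a\|^2,25R^2\}$.

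Also, $|\widehat F_R|\le10R$ always holds. The next lemma bounds the bias of our estimate.

**Lemma 5.** *Fix a query, and let $a$ have scale $R$. The expectation of the estimate for $a$ differs from $\mathbb E_xF(a,x)$ by $O(\varepsilon R^2)$.*

*Proof.* If $R>1/\varepsilon$, the difference is at most $6R\le6\varepsilon R^2$. So assume $R\le1/\varepsilon$.

For a level $r<\bar s$ and any vector $v$, direct calculation gives

$$\mathbb Ey^\circ=x,\qquad\operatorname{Var}\langle y^\circ,v\rangle\le\frac{\|v\|^2}r,\qquad\mathbb E\|y^\circ\|^2\le1+\frac{2s}r\le\frac{3s}r.$$

By the inequalities of Chebyshev and Markov,

$$\Pr\big[|\langle y-x,v\rangle|>3\|v\|/\sqrt r\,\big]\le\tfrac19+\tfrac3{32}<\tfrac14.$$

By Hoeffding's inequality, the median of $\tau$ copies violates this error bound with probability at most $e^{-\tau/8}$. Apply this to $v=q-a$ for every center $q$ within $5R$ of $a$. For these centers, clipping at $5R$ does not increase the error. By (∗), an $r$-record of $x$ satisfies

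$$\Pr\big[|\widehat F_R(a,\mathbf y)-F(a,x)|>30R/\sqrt r\,\big]\le\varepsilon/L. \tag{7}$$

This also holds for $r=\bar s$, where $\widehat F_R=F$, and for $r=\frac12$, where $\widehat F_R=0$.

Let $\mu_r$ be the expectation of $\widehat F_R(a,\mathbf y)$ over $x$ and an $r$-record of $x$. Since $30+30\sqrt2<75$, the outer clipping in $\delta_{R,r}$ acts with probability at most $2\varepsilon/L$. When it acts, it changes the value by at most $20R$. Hence

$$|\mathbb E\delta_{R,r}-(\mu_r-\mu_{r/2})|\le40\varepsilon R/L.$$

There are $O(L)$ levels and $\mu_{1/2}=0$, so the estimate has expectation $\mu_{r^*(R)}\pm O(\varepsilon R)$.

If $r^*(R)=\bar s$, then $\mu_{r^*(R)}=\mathbb E_xF(a,x)$. Otherwise $r^*(R)=(\varepsilon R)^{-2}$, and (7) bounds their difference by $30\varepsilon R^2+16\varepsilon R/L$. ∎

It remains to control the sampling error for all queries at once. We use two standard covering bounds.

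**Fact.** *Let $z_1,\dots,z_M$ have norm at most $\rho_1$, and let $\alpha>0$. The Euclidean ball of radius $\rho_2$ can be split into*

$$\exp\big(O(\rho_1^2\rho_2^2\alpha^{-2}\log(2M))\big)$$

*classes, on each of which every $\langle z_i,\cdot\rangle$ varies by at most $\alpha$. If the $z_i$ span a space of dimension $d'$, then $(1+4\rho_1\rho_2/\alpha)^{d'}$ classes also suffice.*

The first bound is the dual Sudakov inequality [15] for the seminorm $\max_i|\langle z_i,\cdot\rangle|$. The second is the usual volume bound.

Call a triple $(R,r,h)$ of powers of two *admissible* if $1\le R\le1/\varepsilon$, $1\le r\le r^*(R)$ and $1\le h<2K$. In the next definition and lemma, $m=m_r$, and $z_{a,1},\dots,z_{a,m}$ are the level-$r$ samples of $a$. Define

$$\operatorname{err}(R,r,h)=\sup_{Q,S}\Big|\frac1m\sum_{a\in S}\sum_{i=1}^m\omega_a\big(\delta_{R,r}(a,z_{a,i})-\mathbb E\delta_{R,r}(a,z_{a,i})\big)\Big|.$$

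The supremum is over queries $Q$ and sets $S\subseteq A$ with $|S|\le h$ and $D_a\le R$ for all $a\in S$.

**Lemma 6.** *For every admissible triple,*

$$\mathbb E\operatorname{err}(R,r,h)\le(L+\log m)^{O(1)}\sqrt{\frac{khR^2}{mr}\Big(s+\min\{rR^2,h,d\}\Big)}.$$

*Proof.* In this proof, $\widetilde O$ hides a fixed power of $L+\log m$. Put

$$\gamma=75R/\sqrt r,\qquad\Gamma=k\gamma^2\big(s+\min\{rR^2,h,d\}\big).$$

Associate with $(Q,S)$ the vector $\mathbf v\in\mathbb R^{Km}$ whose entries are $\mathbf 1_{a\in S}\,\omega_a\delta_{R,r}(a,z_{a,i})$. By symmetrization,

$$\mathbb E\operatorname{err}(R,r,h)\le\frac2m\,\mathbb E\sup_{Q,S}|\langle\xi,\mathbf v\rangle|, \tag{8}$$

where $\xi$ is a vector of independent uniform signs. Condition on the samples.

*Covering.* Let $\gamma/\sqrt{hm}\le\alpha\le\gamma$. We split the pairs $(Q,S)$ into $\exp(\widetilde O(\Gamma/\alpha^2))$ classes. Within a class, $S$ will be fixed and each entry of $\mathbf v$ will vary by at most $10\alpha$.

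List $Q$ as a $k$-tuple, with repetitions if necessary. A class first specifies $S$. For each center $q$, it specifies an *anchor* $a_q\in S$ with $\|q-a_q\|\le5R$, or states that none exists. There are $\exp(\widetilde O(k))$ such choices. For each anchored center, put $v=q-a_q$. The class specifies the following numbers to within $\alpha$.

- The number $\|v\|^2$. This takes $\exp(\widetilde O(1))$ choices.
- The numbers $\langle y,v\rangle$, for all vectors $y$ in the level-$r$ samples. These have $\|y\|^2\le64s/r$. By the Fact, this takes $\exp(\widetilde O(s\gamma^2/\alpha^2))$ choices.
- The numbers $\langle a-a_q,v\rangle$, for all $a\in S$ with $\|a-a_q\|\le10R$. By the two parts of the Fact, this takes $\exp(\widetilde O(\min\{R^4/\alpha^2,h,d\}))$ choices.

Since $R^4\le rR^2\gamma^2$ and $\alpha\le\gamma$, the number of classes is as claimed.

Fix a class, a point $a\in S$ and an anchored center. If $\|a-a_q\|>10R$, then $\min\{\|q-a\|^2,25R^2\}=25R^2$ throughout the class. Otherwise this minimum varies by at most $3\alpha$, because

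$$\|q-a\|^2=\|v\|^2-2\langle a-a_q,v\rangle+\|a-a_q\|^2.$$

Each $\langle y,q-a\rangle$ varies by at most $\alpha$. Medians, minima and clipping are $1$-Lipschitz in the maximum norm. By (∗), centers without an anchor can be ignored, and the minimum in (4) varies by at most $5\alpha$. The term $D_a^2$ cancels in $\delta_{R,r}$, which therefore varies by at most $10\alpha$.

*Chaining.* Choose a representative of each class for $\alpha=\gamma,\gamma/2,\gamma/4,\dots$, ending with the last value that is at least $\gamma/\sqrt{hm}$. Write $\mathbf v$ as the sum of its first representative, the differences between its successive representatives, and a remainder.

The term at scale $\alpha$ has at most $hm$ non-zero entries and Euclidean norm $O(\alpha\sqrt{hm})$. It has $\exp(\widetilde O(\Gamma/\alpha^2))$ possible values. For $M$ vectors of norm at most $\rho$, the expected maximum of $|\langle\xi,\cdot\rangle|$ is $O(\rho\sqrt{\log(2M)})$. So each of the $O(\log(2hm))$ scales contributes $\widetilde O(\sqrt{hm\Gamma})$ to the expected supremum in (8).

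The remainder has $\ell_1$-norm $O(\gamma\sqrt{hm})=O(\sqrt{hm\Gamma})$. Thus (8) is $\widetilde O(\sqrt{h\Gamma/m})$, as required. ∎

**Proof of Theorem 2.** For an admissible triple let $\Phi=K+hR^2$. Then

$$hR^2\le\Phi^2/K,\qquad hR^2\min\{rR^2,h\}\le\sqrt r\,(hR^2)^{3/2}\le\sqrt{rK}\cdot\Phi^2/K.$$

Admissibility gives $rK\le2sk$ and $rR^2\le\varepsilon^{-2}$. Hence

$$khR^2\big(s+\min\{rR^2,h,d\}\big)\le\frac{k\Phi^2}K\Big(s+\min\{\sqrt{2sk},\varepsilon^{-2},d\}\Big)\le\frac{2\varepsilon^2W\Phi^2}K.$$

We have $Krm_r\ge L^cW$ and $\log m_r=O(cL)$. Lemma 6 now gives

$$\mathbb E\operatorname{err}(R,r,h)\le\varepsilon\Phi\cdot(cL)^{O(1)}L^{-c/2}.$$

There are $O(L^3)$ admissible triples, and $L\ge2$. So, for a large constant $c$, some outcome of Algorithm 1 satisfies

$$\sum_{(R,r,h)}\frac{\operatorname{err}(R,r,h)}{K+hR^2}\le\varepsilon. \tag{9}$$

The encoder stores such an outcome.

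Let $Q$ be any query. For each scale $R\le1/\varepsilon$ that occurs, let $S$ be the set of points of $A$ with scale $R$. Let $h$ be the power of two in $[|S|,2|S|)$. Then

$$K+hR^2\le9\sum_{a\in A}(1+D_a^2).$$

By (9), the weighted sum of our estimates is within $9\varepsilon\sum_a(1+D_a^2)$ of its expectation. Together with Lemma 5, this proves (3). Summing over the groups and using (1) and (2) gives total error $O(\varepsilon)\operatorname{cost}(P,Q)$.

Level $r$ of a group occupies $O(Km_r\tau r)=L^{O(1)}(W+ks)$ words, and $ks\le W$. There are $O(L)$ levels and $O(L^2)$ groups. The summary therefore has $WL^{O(1)}$ words, or $WL^{O(1)}\log(2d)$ bits. ∎

**Proof of Corollary 1.** (a) The final state of a streaming algorithm is a summary, so Theorem 1 applies.

For the upper bound we use merge-and-reduce [10], with Theorem 2 at accuracy $\varepsilon'=\varepsilon/(8\log(2n))$. For each $j$, keep at most one string, representing $2^j$ points of the stream. To merge two such strings, choose for each the first input of exactly $2^j$ points that has this encoding. Then encode the union of the two chosen inputs.

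Inputs with equal encodings have costs within a factor $\varrho=(1+\varepsilon')/(1-\varepsilon')$ of each other. The sum of the decoded answers is thus within a factor $\varrho^{\log(2n)}\le1+\varepsilon$ of the true cost. Replacing $\varepsilon$ by $\varepsilon'$ multiplies $W$ by $O(\log^4(2n))$, and at most $\log(2n)$ strings are retained.

(b) For the upper bound, each machine sends its summary and the server adds the answers. Conversely, the message of one machine is a summary of its input, as one sees by leaving the other machines empty. Each message depends only on its sender's input, so the $M$ worst cases can occur together. ∎

## 7 Why does it work?

This section is informal and ignores logarithmic factors.

**The hard inputs.** Each cluster has squared radius about $s$. A query reads one copy from squared distance about $J$. At that distance a center has room for $J$ switches, one for each cluster of the copy. The other copies are served from their cluster centers, so about $J/s$ copies fit before their cost hides the copy being read.

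Serving those copies takes about $J^2/s$ centers, which forces $J\le\sqrt{sk}$. A switch changes the cost of a point by a relative amount $1/\sqrt J$, which forces $J\le\varepsilon^{-2}$. Each switch needs its own coordinate, which forces $J\le d$. A single copy, with $J\approx s$, needs no additional centers.

Each block of each cell is read with precision $\varepsilon\sqrt J$ and holds about $1/(\varepsilon^2J)$ bits. There are about $kJ^2$ such blocks, for a total of $kJ/\varepsilon^2$ bits.

**The summary.** A subset coreset stores every sampled point in full. Algorithm 1 stores many samples with few coordinates and few samples with many coordinates. Doubling the number of coordinates halves the bound on the variance of the correction, so half as many samples suffice. Every level therefore takes about the same memory.

The three ways of covering the interaction between a center and the clusters give the term $\min\{rR^2,h,d\}$ in Lemma 6. Optimizing it over the scales produces the same three limits that constrain $J$.
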